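# Greedy Actor-Critic on Aliased States: Cycles and Nearly Arbitrary Mean Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Actor-Critic trains its policies with the conditional cross-entropy method (CCEM), which draws $N$ actions from a proposal policy and raises the likelihood of the $h$ best. Its original analysis describes the actor while the proposal is held fixed. We ask what the proposal can do when the critic is exact and constant, but several states share one action distribution. For softmax policies over cells of a continuous action space, the expected update without entropy is a polynomial of degree at most $N$ that obeys two trivial identities. For $N\ge3$, we prove that there is no further restriction, up to scale, exactly when $N$ is even and $2\le h\le N-2$. This holds even if each policy has the same expected reward in every state. With the published values $N=30$ and $h=3$, and no entropy, the mean dynamics can be a time-changed Lorenz system. For diagonal Gaussian policies with $2\le h\le N-2$, and for softmax policies in the infinite-sample limit of the original analysis, the unregularized mean dynamics can approximate any smooth vector field on a ball, up to scale. Finally, for every $2\le h<N$, we give a three-state example on which the sampled algorithm, with polynomially decaying stepsizes and a small positive entropy scale, almost surely fails to converge.

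## 1 Introduction

Several policy optimization methods sample actions, rank them, and imitate the best ones. The idea comes from the cross-entropy method (CEM) (Rubinstein, 1999). For a single objective it has a natural measure of progress: in the large-sample limit, a quantile of the objective improves monotonically (Akimoto & Ollivier, 2013; Ollivier et al., 2017).

Greedy Actor-Critic (Neumann et al., 2023) applies this update in every state, through one parameterized policy. Its authors point out that the parameterization couples the states. They prove that the actor follows a gradient flow when the critic and the proposal policy are frozen, and they leave the analysis of the whole algorithm open.

The proposal, however, is trained on its own samples. One would hope to complete the analysis by showing that it also makes progress, at least when the critic is exact and the state distribution is fixed.

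We show that this is impossible without further assumptions. We work with *aliased* states, which the critic distinguishes but the policy does not, and obtain three results.

First, the sampled algorithm can fail to converge with probability one. Three states and a softmax over three action cells suffice, whenever $2\le h<N$ and the entropy scale is small. For $N=30$ and $h=3$, the example covers the entropy scale $10^{-3}$ that Neumann et al. selected across their continuous-action classic control tasks.

Second, for softmax policies with even $N$ and $2\le h\le N-2$, we determine all possible expected updates up to scale. They form a vector space cut out by a degree bound and two trivial identities. In particular, every possible unregularized flow can also be run backwards. This remains true when the expected reward is that of an ordinary bandit, the same in every state.

Third, with Gaussian policies, or with infinitely many samples, even the degree bound disappears. The unregularized dynamics then approximate arbitrary vector fields on a ball.

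The closest earlier result is due to Laslier & Laslier (2017), who show that an urn reinforcing the winner of two samples can cycle, while one reinforcing the winner of three converges. Our results show that a larger sample gives no such protection once several actions are kept. Appendix A discusses this and other related work.

## 2 Background and Problem Formulation

An **aliased problem** consists of a finite set of states, a distribution $\nu$ on it, and a bounded measurable reward $Q(s,a)$. Episodes last one step, so $Q$ is the exact action-value function of every policy. The level sets of $Q(s,\cdot)$ have Lebesgue measure zero, so there are no ties. Policies do not depend on $s$.

We use two policy classes.

- **Softmax policies.** The action space $[0,m)$ is divided into cells $[i-1,i)$, with $m\ge2$. The density of $\pi_w$ on cell $i$ is $p_i=e^{w_i}/\sum_je^{w_j}$. All updates preserve $\sum_iw_i$, so we take $w\in W_0=\{w:\sum_iw_i=0\}$. We write $\Pi$ for the orthogonal projection onto $W_0$.
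- **Gaussian policies.** The action space is $\mathbb R^d$, and $\pi_w=\mathcal N(\mu,\operatorname{diag}\sigma^2)$ with $w=(\mu,\ln\sigma)\in\mathbb R^{2d}$.

Fix $1\le h<N$. On step $t$, CCEM draws $S_t\sim\nu$ and $N$ independent actions from the proposal $\pi_{w_t}$. The *elite set* $I_t$ consists of the $h$ actions with the largest $Q(S_t,\cdot)$. Algorithm 2 of Neumann et al. updates the proposal $w$ and the actor $v$ by

$$
w_{t+1}=w_t+\alpha_t\Big[\sum_{a\in I_t}\nabla\ln\pi_{w_t}(a)+\tau\nabla\mathcal H(\pi_{w_t})\Big],\qquad
v_{t+1}=v_t+\alpha_t\sum_{a\in I_t}\nabla\ln\pi_{v_t}(a),\tag{1}
$$

where $\mathcal H$ is entropy. The proposal does not depend on the actor. Its mean dynamics are

$$
\dot w=D(w)+\tau\nabla\mathcal H(\pi_w),\qquad D(w)=\mathbb E\sum_{a\in I}\nabla\ln\pi_w(a).\tag{2}
$$

We call $D$ the **drift** of the problem.

The theory of Neumann et al. concerns a variant of (1). There $N\to\infty$, the top fraction $\rho$ is kept, and the proposal is a slow running average of the actor's parameters. Their Theorem B.1 states that, for frozen $w$, the actor follows the projected gradient flow of

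$$
L(v;w)=\mathbb E_{S\sim\nu,\,A\sim\pi_w}\big[\mathbf 1\{A\text{ is in the top fraction }\rho\text{ at }S\}\ln\pi_v(A)\big].
$$

If $\Lambda(w)$ is the unique maximizer of $L(\cdot\,;w)$, the ODE on the slow timescale is

$$
\dot w=\Lambda(w)-w.\tag{3}
$$

## 3 Conditional CEM on Aliased States

We first compute the drift for softmax policies. A *score* is any strictly decreasing function of the reward, so lower scores are better. Let $F_{s,i}$ be the distribution function of the score in state $s$ of a uniform action from cell $i$, and put $F_{s,p}=\sum_ip_iF_{s,i}$.

Any continuous distribution functions with bounded support can occur: take $Q(s,i-1+\xi)=-F_{s,i}^{-1}(\xi)$ for $\xi\in(0,1)$. We may therefore specify a state by its score distributions.

Let $g(x)=\mathbb E\min\{\mathrm{Bin}(N,x),h\}$. This is a polynomial of degree $N$, with

$$
g'(x)=N\,\mathbb P\big(\mathrm{Bin}(N-1,x)<h\big),\qquad
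g''(x)=-\frac{N!\;x^{h-1}(1-x)^{N-h-1}}{(h-1)!\,(N-h-1)!}.\tag{4}
$$

A sample is elite when fewer than $h$ other samples beat it. The expected number of elite actions in cell $i$ is therefore $T_i(p)=p_iu_i(p)$, where

$$
u_i(p)=\sum_s\nu_s\int g'(F_{s,p})\,dF_{s,i}.\tag{5}
$$

On cell $i$ we have $\nabla\ln\pi_w=e_i-p$. Since $\sum_iT_i=h$,

$$
D_i=p_i(u_i-h),\qquad\text{equivalently}\qquad D=\sum_iu_i\nabla p_i.\tag{6}
$$

Let $\mathcal V_N$ be the vector space of maps $D$ from the simplex to $\mathbb R^m$ such that

1. each $D_i$ is a polynomial in $p$ of degree at most $N$;
2. $\sum_iD_i=0$;
3. $D_i=0$ whenever $p_i=0$.

Every drift lies in $\mathcal V_N$. These conditions only record that $N$ samples are drawn, that the updates sum to zero, and that an unsampled cell cannot be selected.

## 4 Theoretical Limits

We begin with a small explicit example, and then describe the full range of possible dynamics.

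### 4.1 CCEM Cycles on Three States

**Theorem 4.1.** *Let $2\le h<N$. There are $\tau_0>0$ and an aliased problem with three states such that, for softmax policies on three cells and every $0<\tau<\tau_0$:*

*(a) Every solution of (2) with $w(0)\neq0$ approaches a nonconstant periodic orbit.*

*(b) If $\alpha_t=\alpha t^{-\beta}$ with $\alpha>0$ and $\tfrac12<\beta\le1$, then from any initialization of (1), almost surely neither the proposal nor the actor converges as a distribution.*

*For $N=30$ and $h=3$, one can take $\tau_0=0.002$.*

**Proof.** Since $h\ge2$, the function $-g''$ is positive and strictly increasing on $(0,\frac{h-1}{N-2})$. Choose an interval $[l,l+\delta]$ in this range, short enough that

$$
\kappa(x)=-\delta^2g''(l+\delta x),\qquad x\in[0,1],
$$

satisfies $\kappa(1)\le2\kappa(0)$. Set $\tau_0=(\kappa(2/3)-\kappa(1/3))/24$.

Take three equally likely states. For $s,i\in\{1,2,3\}$ let $j=(i-s)\bmod3$, and for $\xi\in[0,1)$ define

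$$
Q(s,i-1+\xi)=\begin{cases}-l-(\delta j+\xi-l)/3,&\xi\in[l,l+\delta),\\-\xi,&\text{otherwise.}\end{cases}
$$

The cells differ only in a middle tier of actions, which the three states rank in cyclic order. With indices modulo 3, equation (5) gives $u_i=\text{const}+\psi(p_i,p_{i-1})$, where

$$
\psi(x,z)=\frac13\int_0^1\big[G(tx)+G(z+tx)+G(1-tx)\big]dt,\qquad G(x)=\delta g'(l+\delta x).
$$

The three terms come from the states that rank cell $i$ first, second and third. Since $G'=-\kappa$, for $x,z>0$ with $x+z\le1$ we have

$$
3\psi_z=-\int_0^1\kappa(z+tx)\,dt<0,\qquad
3\psi_x=\int_0^1t\big[\kappa(1-tx)-\kappa(tx)-\kappa(z+tx)\big]dt<0.
$$

Write $y_i=u_i-\tau\ln p_i$. Then (2) reads $\dot w_i=p_i(y_i-p\cdot y)$.

*The only equilibrium is $w=0$.* At an equilibrium all $y_i$ are equal, so $p_i\le p_j$ implies $u_i\le u_j$. Suppose $p$ is not uniform, and rotate the labels so that $p_1$ is largest. If $p_3\le p_2$, then $\psi(p_3,p_2)>\psi(p_2,p_1)$, so $u_3>u_2$. If $p_2<p_3$, then $\psi(p_3,p_2)>\psi(p_1,p_3)$, so $u_3>u_1$. Both cases are contradictions.

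*This equilibrium is a source.* The Jacobian on $W_0$ has eigenvalues $\frac19(\psi_x+e^{\pm2\pi\mathrm i/3}\psi_z-3\tau)$, with derivatives evaluated at $(\frac13,\frac13)$. Because $\kappa$ is increasing,

$$
\begin{aligned}
3\psi_x-\tfrac32\psi_z
&=\int_0^1t\big[\kappa(1-\tfrac t3)-\kappa(\tfrac t3)\big]dt-\int_0^1(t-\tfrac12)\,\kappa(\tfrac{1+t}3)\,dt\\
&\ge\big(\tfrac12-\tfrac18\big)\big(\kappa(\tfrac23)-\kappa(\tfrac13)\big)=9\tau_0.
\end{aligned}
$$

Both eigenvalues thus have real part at least $(\tau_0-\tau)/3>0$.

*Solutions are bounded.* The function $\Phi(w)=\ln\sum_ie^{-w_i}$ has compact sublevel sets in $W_0$, and

$$
\dot\Phi=-\frac{\sum_i(y_i-p\cdot y)}{\sum_i1/p_i},\qquad
\sum_i(y_i-p\cdot y)\ge\tau\sum_i\ln\frac1{p_i}-3h-3\tau\ln3.\tag{7}
$$

Hence $\dot\Phi<0$ whenever $\Phi$ exceeds some $\Phi_0$.

The limit set of a nonzero solution is therefore compact and contains no equilibrium. The Poincaré–Bendixson theorem gives (a). Part (b) is proved in Appendix C.

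For $N=30$ and $h=3$, we have $-g''(x)=328860\,x^2(1-x)^{26}$. Take $l=0.03$ and $\delta=0.039$. At $0.03$, $0.043$, $0.056$ and $0.069$, the values of $-g''$ are $134.1$, $193.9$, $230.5$ and $244.0$, to one decimal place. Thus $\kappa(1)<2\kappa(0)$ and $\tau_0>0.039^2\cdot36/24>0.002$. ∎

The condition $h\ge2$ is necessary: for $h=1$ and $\tau>0$, the softmax dynamics (2) always converge (Appendix C).

### 4.2 CCEM Can Follow Nearly Any Vector Field

One might attribute such behaviour to states disagreeing about which policy is best. Our remaining results hold without that disagreement.

Fix $r\in\mathbb R^m$ with distinct entries. Say that a problem **has means $r$** if the average of $Q(s,\cdot)$ over cell $i$ is $r_i$ for every state $s$. A softmax policy then earns $r\cdot p$ in every state. Exact softmax policy gradient sees an ordinary bandit and converges to the best cell (Mei et al., 2020).

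**Informal Result.** Up to a positive scale factor, the following hold.

1. For softmax policies, even $N$ and $2\le h\le N-2$, every element of $\mathcal V_N$ is exactly the drift of a problem with means $r$. This fails for all other $(N,h)$ with $N\ge3$ (Theorem B.1).
2. For softmax policies and any $\rho\in(0,1)$, the slow ODE (3) of a problem with means $r$ can approximate any $C^1$ vector field on a ball (Theorem B.3).
3. For Gaussian policies and $2\le h\le N-2$, the drift can approximate any $C^1$ vector field on a ball, while all states have nearly the same expected reward function (Theorem B.4).

**Proof Sketch.** The drift is linear in $\nu$, so positive multiples of drifts form a convex cone. Start from a state whose cells have identical score distributions, and perturb them by $\epsilon$. The term of order $\epsilon^{k+1}$ in the drift involves integrals against $g^{(k+2)}$. If $k$ is even, reversing the perturbation reverses this term. If $k$ is odd, we instead move the perturbation to where $g^{(k+2)}$ has the opposite sign. Mixing states then cancels the lower orders and isolates each new order in turn.

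For even $N$, this shows that the cone is dense in $\mathcal V_N$. A dense convex subset of a finite-dimensional space is the whole space, which makes the result exact. The infinite-sample case uses a perturbation near the quantile. The Gaussian case follows because products of three Gaussian expectations span a dense set. ∎

For example, take $N=30$, $h=3$ and $\tau=0$. Choosing $-\nabla(r\cdot p)\in\mathcal V_N$ makes (2) gradient *descent* on the expected reward. With four cells, another choice makes it a time-changed Lorenz system (Corollary B.2).

These results have several limitations. They concern the mean dynamics, and only Theorem 4.1 treats the sampled iterates. The scale factor may be small. Structurally stable features, such as hyperbolic attracting cycles, survive entropy regularization for correspondingly small $\tau$, and we make no claim for large $\tau$.

The constructions may also need many states and a large reward range. Their rewards are discontinuous and vary on a finer scale than the policy resolves. They therefore limit what a general theorem can say, and do not indicate how often these failures occur in practice.

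## 5 Conclusion

We studied the proposal dynamics of Greedy Actor-Critic with an exact critic and aliased states. For softmax policies with even $N$ and $2\le h\le N-2$, ranking by reward places no constraint on the expected update, up to scale, beyond those imposed by sampling. In the infinite-sample limit, the slow dynamics can approximate any vector field on a ball. The tracking theorem for a frozen proposal therefore cannot be extended to a general convergence theorem for the mean dynamics. Determining the exact set of drifts for odd $N$, and the least entropy scale that guarantees convergence, remain open.

## A Related Results on Rank-Based Updates

Selecting by rank is known to differ from maximizing a mean. Dambreville (2006) studies this for CEM with stochastic objectives. De Vries et al. (2026) quantify the risk bias of keeping several winners, and experiment with aliased states. Oren et al. (2024) show that policy improvement alone does not imply convergence to an optimal policy. Young & Sutton (2020) exhibit failures of greedification caused by approximate evaluation. Our critic is exact, and we characterize the whole update field.

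With aliased states, CCEM is a voting procedure in which the states are voters. For $N=2$, the space $\mathcal V_2$ corresponds to antisymmetric matrices. That all of these occur, up to scale, is essentially the theorem of McGarvey (1953) and Debord (1987) on majority margins. Theorem B.1 determines when this extends to selecting $h$ out of $N$.

For $h=1$, the unregularized equilibria are related to stable lotteries (Cheng et al., 2020). The convexity of that setting is used by Charikar et al. (2025) and Cai & Zheng (2026), and the latter obtain convergent self-play methods. Together with the urn theorem of Laslier & Laslier (2017), this makes the single-winner case well behaved. Theorem 4.1 places a Condorcet cycle in the range of ranks where the convexity is reversed, which exists whenever $h\ge2$. The resulting cyclic inhibition resembles the repressilator (Elowitz & Leibler, 2000).

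The form of our main statement follows the Sonnenschein–Mantel–Debreu theorem on aggregate excess demand (see Debreu, 1974). Arbitrary dynamics have also been constructed for competing species (Smale, 1976) and for learning in matrix games (Andrade et al., 2021). Those constructions choose the interactions directly. Here every interaction must arise from one fixed selection rule. Our use of products of exponentials in the Gaussian case is borrowed from Calderón (1980).

## B Analysis of the Proposal Dynamics

### B.1 Notation and Definitions

Policies are softmax until Section B.4. For $a\in\mathbb R^m$, write $\bar a=a\cdot p$. Define

$$
\mathcal P_k=\Big\{\sum_iP_i(p)\nabla p_i:\deg P_i\le k\Big\},\qquad\mathcal P_{-1}=\{0\}.
$$

On the simplex, every polynomial of degree at most $k$ agrees with a homogeneous polynomial of degree $k$. Homogeneous polynomials are spanned by powers of linear forms. Hence $\mathcal P_k$ is spanned by the fields $\bar a^k\nabla\bar b$. Also $\mathcal P_k\subset\mathcal V_N$ for $k\le N-2$.

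Let $\mathcal C\subset\mathcal V_N$ be the set of positive multiples of drifts. Let $\mathcal C_r$ be the corresponding set for problems with means $r$. Both are convex cones, because problems can be mixed. The set $\mathcal L=\overline{\mathcal C}\cap(-\overline{\mathcal C})$ is a vector space.

### B.2 Main Theorem

**Theorem B.1.** *Let $N\ge3$, $1\le h<N$ and $m\ge2$, and let $r\in\mathbb R^m$ have distinct entries.*

*(a) If $N$ is even and $2\le h\le N-2$, then $\mathcal C_r=\mathcal V_N$.*

*(b) For all other $(N,h)$, we have $\overline{\mathcal C}\ne\mathcal V_N$.*

*(c) If $2\le h\le N-2$, then $\mathcal P_2\subset\overline{\mathcal C_r}$, whatever the parity of $N$.*

The proof uses three lemmas from Section B.5.

**Proof.** Suppose first that $2\le h\le N-2$. Take $a,b\in\mathbb R^m$ and smooth functions $A,B$ with compact support in $(0,1)$. For small $\epsilon>0$, the functions

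$$
F_i(x)=x+\epsilon\big(a_iA(x)+b_iB(x)\big),\qquad x\in[0,1],
$$

are distribution functions, and so define a state. Expand the polynomial $g'$ in (5), and use (6) with $\sum_i\nabla p_i=0$. The drift of this state is exactly

$$
\sum_{k=0}^{N-1}\frac{\epsilon^{k+1}}{k!}\,\Omega_k,\qquad
\Omega_k=\int_0^1g^{(k+1)}\,(\bar aA+\bar bB)^k\,(A'\nabla\bar a+B'\nabla\bar b)\,dx\in\mathcal P_k.\tag{8}
$$

Assume inductively that $\mathcal P_{k-1}\subset\mathcal L$. We can subtract the terms with index below $k$ from (8) without leaving $\overline{\mathcal C}$. Dividing by $\epsilon^{k+1}$ and letting $\epsilon\to0$ gives

$$
\Omega_k\in\overline{\mathcal C}\qquad\text{for all }a,b,A,B.\tag{9}
$$

*Step 1: the case $b=0$.* Integration by parts gives

$$
\Omega_k\big|_{b=0}=-\frac1{k+1}\Big(\int_0^1g^{(k+2)}A^{k+1}dx\Big)\,\bar a^k\nabla\bar a.\tag{10}
$$

This field belongs to $\mathcal L$ in each of the following cases.

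- If $k\le N-2$ is even, replacing $A$ by $-A$ reverses its sign.
- If $k\le N-3$ is odd, then $g^{(k+2)}$ takes both signs on $(0,1)$ by Lemma 1. The integral therefore takes both signs as $A$ varies.
- If $k=N-1$, the field is zero.

For even $N$, these cases cover every $k\le N-1$. For odd $N$, they cover every $k\le N-3$.

*Step 2: differentiation in $b$.* Replace $b$ by $\eta b$ in (9), subtract (10), and divide by $|\eta|$. Letting $\eta\to0$ from either side shows that $\mathcal L$ contains

$$
\Big(\int_0^1g^{(k+1)}A^kB'\,dx\Big)\bar a^k\nabla\bar b
+k\Big(\int_0^1g^{(k+1)}A^{k-1}A'B\,dx\Big)\bar a^{k-1}\bar b\,\nabla\bar a,\tag{11}
$$

where the second term is absent for $k=0$.

If $k\le N-2$, choose $B$ with $\int g^{(k+2)}B\ne0$, and choose $A=1$ near the support of $B$. Then (11) is a nonzero multiple of $\bar a^k\nabla\bar b$. Hence $\mathcal P_k\subset\mathcal L$, which advances the induction.

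We obtain $\mathcal P_{N-2}\subset\mathcal L$ for even $N\ge4$, and $\mathcal P_{N-3}\subset\mathcal L$ for odd $N\ge5$. Lemma 3 gives $\overline{\mathcal C_r}=\overline{\mathcal C}$, so (c) follows.

*Step 3: the top degree.* Let $N$ be even and $k=N-1$. Now $g^{(N)}$ is a nonzero constant, and $(N-1)\int A^{N-2}A'B=-\int A^{N-1}B'$. Choose $A,B$ so that this integral is nonzero. Then (11) gives

$$
\bar a^{N-2}(\bar a\nabla\bar b-\bar b\nabla\bar a)\in\mathcal L.
$$

By Lemma 2, it follows that $\mathcal L=\mathcal V_N$. Thus $\mathcal C_r$ is a dense convex subset of $\mathcal V_N$. In finite dimensions, a convex set and its closure have the same interior. Therefore $\mathcal C_r=\mathcal V_N$, which proves (a).

*Step 4: the converse.* For any problem and any distributions $p,p'$, put $p^z=p+z(p'-p)$ and $\Gamma_s=F_{s,p'}-F_{s,p}$. Define

$$
\varphi(z)=(p'-p)\cdot u(p^z)=\sum_s\nu_s\int g'(F_{s,p^z})\,d\Gamma_s.
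$$

Each $\Gamma_s$ is continuous, has bounded variation and vanishes at $\pm\infty$. Differentiating $k$ times and integrating by parts gives

$$
\varphi^{(k)}(z)=-\frac1{k+1}\sum_s\nu_s\int g^{(k+2)}(F_{s,p^z})\,\Gamma_s^{k+1}\,dF_{s,p^z}.\tag{12}
$$

If $h\in\{1,N-1\}$, take $k=1$. Otherwise $N$ is odd, and we take $k=N-2$. In either case $k+1$ is even and $g^{(k+2)}$ does not change sign on $[0,1]$. So $\varphi^{(k)}(\frac12)$ has the same weak sign for all problems.

With $p=e_1$ and $p'=e_2$, we have $\varphi(z)=D_2(p^z)/z-D_1(p^z)/(1-z)$. This makes $\varphi^{(k)}(\frac12)$ a linear functional of $D\in\mathcal V_N$. On the fields $\pm p_2^k\nabla p_2\in\mathcal V_N$ it equals $\pm k!$. One of these fields is therefore outside $\overline{\mathcal C}$, which proves (b). ∎

**Corollary B.2.** *Let $Y$ be a polynomial vector field of degree $n$ on $\mathbb R^d$, and let $K\subset\mathbb R^d$ be bounded. Suppose $N\ge2d+n+1$ is even, $2\le h\le N-2$ and $\tau=0$. There is an aliased problem with $d+1$ cells and any prescribed distinct means whose dynamics (2) agree with $Y$ on $K$, after an affine change of the coordinates $p$ and a change of time.*

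**Proof.** Identify $\mathbb R^d$ affinely with the hyperplane $\sum_ip_i=1$ so that the closure of $K$ lies in the open simplex. Then $Y$ becomes a polynomial field $X$ with $\sum_iX_i=0$. Put

$$
D=\Big(\prod_jp_j\Big)^2\,\Pi\big(X_i/p_i\big)_i.
$$

This has degree at most $2d+n+1$ and belongs to $\mathcal V_N$. By Theorem B.1, $\lambda D$ is a drift for some $\lambda>0$. Since $\dot p=(\operatorname{diag}p-pp^\top)\dot w$, we get $\dot p=\lambda(\prod_jp_j)^2X(p)$. ∎

The Lorenz system has $d=3$ and $n=2$, so any even $N\ge10$ suffices.

### B.3 The Infinite-Sample Limit

Let $q_s$ satisfy $F_{s,p}(q_s)=\rho$, and put $u_i^\infty=\sum_s\nu_sF_{s,i}(q_s)$. Then $L(v;w)=\sum_ip_iu_i^\infty\ln\operatorname{softmax}(v)_i$. When all $u_i^\infty$ are positive, its maximizer in $W_0$ is unique, and

$$
\Lambda(w)-w=\Pi\ln u^\infty.\tag{13}
$$

With a single state and continuous positive score densities, (3) gives $\dot q=-\operatorname{Cov}_p(u^\infty,\ln u^\infty)/F_p'(q)$. This is negative except at equilibria, so there are no cycles. The behaviour below thus comes from having several states.

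**Theorem B.3.** *Let $\rho\in(0,1)$, let $K\subset W_0$ be a closed ball, and let $X$ be a $C^1$ vector field on $W_0$. For every $\varepsilon>0$ and every $r$ with distinct entries, there are an aliased problem with means $r$ and a number $\lambda\in(0,\varepsilon)$ such that*

$$
\big\|\lambda^{-1}(\Lambda-\mathrm{id})-X\big\|_{C^1(K)}<\varepsilon.
$$

**Proof.** Consider states with smooth positive score densities on $[0,1]$ and with $F_i(x)=x$ on $[0,\rho/2]$. Let $\mathcal K$ be the closed convex cone in $C^1(K,W_0)$ generated by their fields $\Pi u^\infty$.

Fix $k\ge0$ and $a,b\in\mathbb R^m$. Choose smooth $A,B$ with compact support in $(\rho/2,1)$ such that $A(x)=1$ and $B(x)=(\rho-x)^k$ near $\rho$. For small fixed $\epsilon>0$ and small $\eta$, take

$$
F_i(x)=x+\epsilon a_iA(x)+\eta b_iB(x).
$$

By the implicit function theorem, the quantile $q$ is smooth in $(p,\eta)$. At $\eta=0$ it equals $\rho-\epsilon\bar a$. Moreover,

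$$
\Pi u^\infty=\epsilon\,\Pi a+\eta\,(\rho-q)^k\,\Pi b.
$$

Taking $\eta=0$ and replacing $a$ by $-a$ shows that $-\Pi a\in\mathcal K$. We can therefore cancel the first term, divide by $|\eta|$, and let $\eta\to0$ from either side. This gives $\pm\bar a^k\,\Pi b\in\mathcal K$.

So $\mathcal K$ contains every $W_0$-valued polynomial in $p$. These are dense in $C^1(K,W_0)$, because $w\mapsto p$ is a diffeomorphism onto the open simplex. Hence some finite problem has a positive multiple of $\Pi u^\infty$ within $\varepsilon/2$ of $X$.

Give this problem weight $\theta$, and give weight $1-\theta$ to a state with $F_i(x)=x$ for all $i$. By (13), the slow field of the mixture is

$$
\Pi\ln\big((1-\theta)\rho+\theta u^\infty\big)=\frac\theta\rho\,\Pi u^\infty+O(\theta^2)\qquad\text{in }C^1(K).
$$

A small $\theta$ gives the required approximation with $\lambda<\varepsilon$.

Finally, in each state move the mass that $F_i$ puts on $[0,\rho/2]$ uniformly to the interval $J_i$ in the proof of Lemma 3. These actions remain elite for every $p$, so $u^\infty$ is unchanged. The reward transformation in that proof then gives means $r$. ∎

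Neumann et al. project the actor onto a compact set. If $K$ lies in the interior of that set, then so does $\Lambda(K)$ for small $\varepsilon$, and the constraint does not change the maximizer.

### B.4 Gaussian Policies

For a function $f$ on $\mathbb R^d$, write $\bar f(w)=\mathbb E_{\pi_w}f$.

**Theorem B.4.** *Let $2\le h\le N-2$. Let $K\subset\mathbb R^{2d}$ be a closed ball, $X$ a $C^1$ vector field on $\mathbb R^{2d}$, and $R:\mathbb R^d\to\mathbb R$ bounded and measurable. For every $\varepsilon>0$, there are $\lambda>0$ and an aliased problem whose Gaussian drift satisfies*

$$
\|\lambda^{-1}D-X\|_{C^1(K)}<\varepsilon,\qquad
\big\|\overline{Q(s,\cdot)}-\bar R\big\|_{C^1(K)}<\varepsilon\quad\text{for every }s.
$$

**Proof.** *Step 1: a dense family.* We claim that the fields $\bar f_1\bar f_2\nabla\bar f_3$, with each $f_j$ measurable and taking finitely many values, span a dense subspace of $C^1(K,\mathbb R^{2d})$.

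For $w\in K$, the density $\pi_w(a)$ and its first two derivatives in $w$ are bounded by a common function $Ce^{-c\|a\|^2}$. By dominated convergence, the closed span also contains the fields with $f_j(a)=e^{k_j\cdot a}$.

Put $z=(\mu,\sigma^2/2)$ and $\xi_j=(k_j,k_j^2)$, with squares taken coordinatewise. Then $\bar f_j=e^{\xi_j\cdot z}$, and

$$
\bar f_1\bar f_2\nabla\bar f_3=e^{\xi\cdot z}M(w)\,\xi_3,\qquad\xi=\xi_1+\xi_2+\xi_3,
$$

where $M=(\partial z/\partial w)^\top$ is invertible.

If $y>x^2/3$, the real triples with sum $x$ and sum of squares $y$ form a circle. On this circle the third entry ranges over a nondegenerate interval. So for each $\xi$ in a nonempty open set, the possible $\xi_3$ form a product of $d$ parabolic arcs, which spans $\mathbb R^{2d}$.

The closed span therefore contains $e^{\xi\cdot z}M(w)b$ for all such $\xi$ and all $b\in\mathbb R^{2d}$. Differentiating in $\xi$ at a fixed $\xi_0$ gives $e^{\xi_0\cdot z}M(w)P(z)$ for every polynomial map $P$. These fields are dense, which proves the claim.

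*Step 2: reduction to cells.* Approximate $X$ within $\varepsilon/3$ by a finite linear combination $X'$ of the fields in the claim. Partition $\mathbb R^d$ into measurable sets $C_1,\dots,C_m$, with $m\ge2$, on which all the $f_j$ used are constant and $R$ is nearly constant. Put $p_i(w)=\pi_w(C_i)$. Then

$$
X'=\sum_iP_i(p(w))\nabla p_i(w),\qquad\deg P_i\le2.
$$

If $R$ varies little enough on each set, we can choose distinct $r_i$ with $\|r\cdot p(w)-\bar R\|_{C^1(K)}<\varepsilon/2$.

Apply Theorem B.1(c). The linear map taking $\Pi u$ to the softmax field $\sum_iu_i\nabla p_i$ is injective on polynomials of bounded degree on the simplex. So there are softmax problems with means $r$, and scalars $\lambda>0$, for which $\lambda^{-1}\Pi u$ is arbitrarily close to $\Pi P$ as a polynomial. Choose one, with reward $Q^0$, such that

$$
\Big\|\lambda^{-1}\sum_iu_i(p(w))\nabla p_i(w)-X'\Big\|_{C^1(K)}<\varepsilon/3.
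$$

*Step 3: a reward on $\mathbb R^d$.* For $a\in C_i$, define $Q_n(s,a)=Q^0(s,i-1+\{na_1\})$, where braces denote the fractional part. Its level sets have measure zero, and its drift is

$$
D_n(w)=N\sum_s\nu_s\int\mathbf 1\{a^1\text{ is elite at }s\}\,\nabla\pi_w(a^1)\prod_{j=2}^N\pi_w(a^j)\,da^1\cdots da^N.
$$

On each product of the sets $C_i$, the indicator is a fixed bounded periodic function of $(na^1_1,\dots,na^N_1)$. By Fejér's lemma, its integral against any $L^1$ function converges to the integral with the indicator replaced by its mean over a period. This convergence is uniform over compact subsets of $L^1$.

The remaining factors and their first derivatives form such a compact set as $w$ ranges over $K$. In the limit, the fractional parts act as independent uniform variables, so

$$
D_n\to\sum_iu_i(p(w))\nabla p_i(w)\qquad\text{in }C^1(K).
$$

The same argument gives $\overline{Q_n(s,\cdot)}\to r\cdot p(w)$ in $C^1(K)$. A large $n$ completes the proof. ∎

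### B.5 Supporting Lemmas

**Lemma 1.** *If $2\le h\le N-2$ and $1\le k\le N-3$, then $g^{(k+2)}$ changes sign in $(0,1)$.*

**Proof.** By (4), the roots of $g''$ are $0$ and $1$, with positive multiplicities $h-1$ and $N-h-1$. Differentiating a real-rooted polynomial lowers each multiplicity by one and adds one simple root between consecutive distinct roots. Counting degrees shows that there are no other roots.

So all roots of $g^{(k+2)}$ lie in $[0,1]$, and the interior ones are simple. The endpoints have total multiplicity $(h-1-k)_++(N-h-1-k)_+$. This is less than the degree $N-2-k$, so an interior root exists. ∎

**Lemma 2.** *Every $D\in\mathcal V_N$ is a linear combination of fields $\bar a^{N-2}(\bar a\nabla\bar b-\bar b\nabla\bar a)$.*

**Proof.** Homogenize $D$ to degree $N$. The conditions defining $\mathcal V_N$ give $D_i=p_iP_i$, where $P$ is homogeneous of degree $N-1$ and $p\cdot P=0$. Hence $D=\sum_iP_i\nabla p_i$.

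Write $P=\sum_l\bar a_l^{N-1}b_l$ with vectors $a_l,b_l\in\mathbb R^m$. Then

$$
D=\sum_l\bar a_l^{N-1}\nabla\bar b_l,\qquad\sum_l\bar a_l^{N-1}\bar b_l=0.
$$

Differentiating the second identity gives $\sum_l\bar a_l^{N-2}\bar b_l\nabla\bar a_l=-D/(N-1)$. Subtracting this from the first yields

$$
\sum_l\bar a_l^{N-2}(\bar a_l\nabla\bar b_l-\bar b_l\nabla\bar a_l)=\frac N{N-1}D.\qquad∎
$$

**Lemma 3.** *If $r$ has distinct entries, then $\overline{\mathcal C_r}=\overline{\mathcal C}$.*

**Proof.** After relabelling cells and adding a constant to the rewards, assume $r_1>\dots>r_m>0$. Take any state, with scores rescaled to $[0,1]$. Let $J_i=[i-m-1,i-m)$, and let $U_i$ be the uniform distribution function on $J_i$.

Replace $F_i$ by $\tilde F_i=(1-\theta)F_i+\theta U_i$. By (5), the new drift tends to the old one as $\theta\to0$.

For fixed $\theta>0$, assign to score $x$ the reward

$$
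\zeta(x)=-\eta x+\sum_ic_i\mathbf 1_{J_i}(x),\qquad c_i=\frac1\theta\Big(r_i+\eta\int x\,d\tilde F_i\Big).
$$

For small $\eta>0$ we have $c_1>\dots>c_m>0$. So $\zeta$ is strictly decreasing on $[-m,1]$, and the ranking is the one given by the scores. By construction, $\int\zeta\,d\tilde F_i=r_i$. Applying this to each state proves the lemma. ∎

## C Nonconvergence of the Sampled Algorithm

We use Theorem 1 of Pemantle (1990) in the following form. Suppose $w_{t+1}=w_t+\alpha_t(f(w_t)+\xi_t)$, where $f$ is smooth, $\alpha_t=\alpha t^{-\beta}$ with $\frac12<\beta\le1$, and $\xi_t$ is a bounded martingale difference. Let $w^*$ be a zero of $f$ at which the Jacobian has an eigenvalue with positive real part. Suppose that, whenever $w_t$ is near $w^*$, we have $\mathbb E[(\xi_t\cdot e)_+\mid\mathcal F_t]\ge c>0$ for every unit vector $e$. Then $\mathbb P(w_t\to w^*)=0$.

**Proof of Theorem 4.1(b).** Let $n_t$ be the vector counting the elite actions in each cell. Both updates in (1) have noise $\xi_t=n_t-T(p_t)$, and their increments are $O(\alpha_t)$. Since $\sum_t\alpha_t^2<\infty$, the series $\sum_t\alpha_t\xi_t$ converges almost surely.

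*The proposal is bounded.* Choose a smooth nondecreasing convex function $\chi$ that vanishes on $(-\infty,\Phi_0]$ and is eventually linear with slope one. Then $V=\chi\circ\Phi$ has bounded Hessian. By (7),

$$
\mathbb E[V(w_{t+1})\mid\mathcal F_t]\le V(w_t)+C\alpha_t^2.
$$

The supermartingale convergence theorem shows that $V(w_t)$ converges. Hence $w_t$ is almost surely bounded.

*The proposal does not converge.* If $p_t$ converges, then so does the bounded sequence $w_t$. Since $\sum_t\alpha_t=\infty$ and the noise series converges, the limit is an equilibrium of (2). It must therefore be the source $w=0$.

Near this point, $T(p)$ is close to $(h/3,h/3,h/3)$, and $n_t=he_i$ has conditional probability at least $p_i^N$. Every unit vector in $W_0$ has a coordinate of at least $1/\sqrt6$. So Pemantle's noise condition holds, and convergence has probability zero.

*The actor does not converge.* Let $\hat p_t=\operatorname{softmax}(v_t)$ and $d_t=T(p_t)-h\hat p_t$, so that $v_{t+1}=v_t+\alpha_t(d_t+\xi_t)$. Suppose $\hat p_t\to\hat p$.

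Because $w_t$ is bounded, $T_i(p_t)\ge hp_{t,i}^N$ is bounded away from zero. Thus $\hat p_i=0$ would force $v_{t,i}\to+\infty$. Coordinates with positive limiting probability would eventually be larger still. All coordinates would then tend to $+\infty$, contradicting $v_t\in W_0$.

So $\hat p$ is interior, $v_t$ converges, and $\sum_t\alpha_td_t$ converges. We also have $\|d_{t+1}-d_t\|\le C\alpha_t$. If a coordinate of $d_t$ exceeded $\epsilon$ in absolute value infinitely often, it would keep its sign and exceed $\epsilon/2$ over infinitely many stretches of total stepsize at least $\epsilon/(2C)$. This contradicts convergence of the series, so $d_t\to0$.

Hence $T(p_t)$ converges. By Lemma 4 below and compactness of the simplex, $p_t$ converges. We have shown that this event has probability zero. ∎

**Lemma 4.** *The continuous map $T$ is injective on the simplex.*

**Proof.** Let $p\ne p'$ and $B=\{i:p_i'>p_i\}$. Couple samples from $p$ and $p'$ so that each action either stays the same or moves from a cell outside $B$ to a cell in $B$.

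Make these replacements one at a time. The best $h-1$ of the other actions are elite both before and after a replacement. The last elite place goes either to the changing action or to the $h$-th best other action. So the number of elite actions in $B$ cannot decrease.

With positive probability all $N$ actions move, and that number rises from $0$ to $h$. Therefore $\sum_{i\in B}T_i(p')>\sum_{i\in B}T_i(p)$. ∎

**Remark (one elite action).** The known convexity of the single-winner case (Appendix A) explains why Theorem 4.1(a) needs $h\ge2$. For $h=1$ we have $g'''\ge0$, so (12) gives $(p'-p)\cdot(u(p')-u(p))\le0$ in every aliased problem. For $\tau>0$, Brouwer's theorem supplies $p^*=\operatorname{softmax}(u(p^*)/\tau)$. Along (2),

$$
\frac d{dt}\ln\sum_ip_i^*e^{-w_i}
=-\frac{(p^*-p)\cdot(u(p)-\tau\ln p)}{\sum_ip_i^*/p_i}
\le-\tau\,\frac{(p-p^*)\cdot(\ln p-\ln p^*)}{\sum_ip_i^*/p_i}.
$$

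The function being differentiated has compact sublevel sets in $W_0$, and the right side is negative unless $p=p^*$. Every solution therefore converges to $p^*$.
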